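\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\BB}{\mathbf{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Asymptotic Cones of the Solution Sets of a Polynomial Vector Optimization Problem without Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the asymptotic cone of the Pareto set of a non-convex polynomial vector optimization problem equals the weak Pareto set of its recession problem. Under mild conditions on the constraint set and the degrees, we prove that the two cones agree up to sign for almost every leading term and for all lower order terms. They are equal if the asymptotic cone of the constraint set contains no line, or if at most one objective has even degree. With two even degrees, equality fails on an open set of unconstrained problems. For unconstrained problems with only even degrees, we give a multiplier rule that selects the sign. With $n$ variables and at most $n+1$ objectives, this rule generically keeps exactly one of each pair of opposite recession solutions, outside a nowhere dense set of them.
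\end{abstract}

\section{Introduction}

We equip $\R^n$ with the Euclidean norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The inequalities $\le$ and $<$ between vectors are understood in every component. Let $K\subseteq\R^n$ be closed and unbounded, and let $f=(f_1,\dots,f_s)$ be a vector polynomial with $\deg f_i=d_i\ge1$. Our subject is the problem
$$\mathrm{PVOP}(K,f):\qquad \R^s_+-\mathrm{Min}_{x\in K}\,f(x).$$
Its \emph{Pareto set} $SOL^s(K,f)$ consists of the points $x^*\in K$ for which no $x\in K$ satisfies $f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$. Its \emph{weak Pareto set} $SOL^w(K,f)$ consists of the points $x^*\in K$ for which no $x\in K$ satisfies $f(x)<f(x^*)$. The \emph{recession problem} is $\mathrm{PVOP}(K_\infty,f^\infty)$, where $K_\infty$ is the asymptotic cone of $K$ and $f_i^\infty$ is the homogeneous part of $f_i$ of degree $d_i$.

For $s=1$, Hieu \cite{Hieu} called the problem regular if the recession problem has a bounded solution set, and he studied existence, stability and genericity under this condition. Liu, Hu and Fang \cite{LHF} called the vector problem \emph{strongly regular} if the cone $SOL^w(K_\infty,f^\infty)$ is $\emptyset$ or $\{0\}$. They proved that both solution sets of $\mathrm{PVOP}(K,f)$ are empty in the first case, and nonempty and bounded in the second. These two theorems say precisely that a strongly regular problem satisfies
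\begin{equation}\label{main}
\big(SOL^s(K,f)\big)_\infty=\big(SOL^w(K,f)\big)_\infty=SOL^w(K_\infty,f^\infty).
\end{equation}
For $s\ge2$, however, strong regularity can fail on an open set of problems, since one objective may tend to $+\infty$ while another tends to $-\infty$. It is therefore natural to ask whether \eqref{main} remains true without regularity. In other words, does the recession problem determine the directions in which the Pareto set goes to infinity?

The closest earlier work that we know is due to Flores-Baz\'an and Lara \cite{FL}, who gave inner and outer estimates for the asymptotic cones of solution sets of convex and quasiconvex problems. For non-convex polynomial problems, Kim et al.\ \cite{KPT} proved existence theorems under Palais--Smale type conditions, and Liu \cite{Liu} did so under relative versions of regularity. Jiao et al.\ \cite{JLP} characterized existence and obtained weak sharp minima under nondegeneracy at infinity. These results do not determine the directions of an unbounded Pareto set. Generic continuity theorems for semi-algebraic set-valued maps \cite{DP} do not answer the question either. Rescaling $f$ produces a non-homogeneous perturbation of $f^\infty$, and homogeneous polynomials are never generic among all polynomials.

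We show that the answer depends on the parity of the degrees. Let $K$ be asymptotically regular, for instance convex or semi-algebraic, and let $K_\infty$ and the degrees be admissible in the sense of Definition \ref{adm}. Admissibility holds for every cone if all degrees are even. It holds for every semi-algebraic cone if $s\le 8$, if all degrees are at most $6$, or if all degrees are equal. We prove that for almost every $f^\infty$, and for all lower order terms, the three cones in \eqref{main} coincide once each vector is identified with its negative. The identification is unnecessary if $K_\infty$ contains no line or at most one degree is even. It is necessary on an open set of problems if $K=\R^n$ and two degrees are even. If $K=\R^n$ and all degrees are even, the terms of degree $d_i-1$ choose the sign by an explicit rule.

Section 2 collects notation and tools. Section 3 gives outer and inner estimates for the asymptotic cones of the solution sets. Section 4 contains the main step, a generic separation property of the recession problem. We deduce the formula for the asymptotic cones in Section 5 and study the sign in Section 6. Section 7 concludes the paper.

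\section{Preliminaries}

We write $\BB$ for the open unit ball of $\R^n$ and $\Delta=\{\lambda\in\R^s_+:\sum_i\lambda_i=1\}$. For $S\subseteq\R^n$, put
$$S_\infty=\Big\{v:\liminf_{t\to+\infty}\frac{\dist(tv,S)}{t}=0\Big\},\qquad
S^1_\infty=\Big\{v:\lim_{t\to+\infty}\frac{\dist(tv,S)}{t}=0\Big\}.$$
Both are closed cones, and both are empty if $S=\emptyset$. The first is the usual \emph{asymptotic cone}, and $S$ is bounded if and only if $S_\infty\subseteq\{0\}$.

\begin{definition}[see {\cite[Section 2.1]{AT}}]
A set $S$ is \emph{asymptotically regular} if $S_\infty=S^1_\infty$, that is, if $t^{-1}S$ converges in the Painlev\'e--Kuratowski sense as $t\to+\infty$.
\end{definition}

Convex sets, cones and the integer lattice are asymptotically regular. So are semi-algebraic sets, because a semi-algebraic function of $t$ is eventually monotone.

A \emph{form} is a homogeneous polynomial. Let $\HH_e$ be the space of forms of degree $e$ on $\R^n$. We fix $\mathbf d=(d_1,\dots,d_s)$ and put $\HH=\HH_{d_1}\times\dots\times\HH_{d_s}$. The words ``null'' and ``almost every'' refer to Lebesgue measure. For $v\ne0$, the function $q_v(x)=\dist(x,\R v)^2$ is a quadratic form. A closed cone $C$ is \emph{acute} if some linear form is positive on $C\setminus\{0\}$. Every closed convex cone containing no line is acute.

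We use the following standard facts of semi-algebraic geometry \cite{BCR}. Sets defined by first-order formulas with semi-algebraic data are semi-algebraic. Semi-algebraic set-valued maps have semi-algebraic selections. A semi-algebraic map on an open set is $C^1$ on a dense open semi-algebraic subset. A semi-algebraic set with empty interior lies in a proper algebraic subset. Finally, semi-algebraic maps do not increase dimension, and they satisfy the usual formula for the dimension of fibers.

For a locally Lipschitz function $\psi$, let $\partial_B\psi(z)$ be the set of limits of gradients taken at points of differentiability tending to $z$. Its convex hull is the Clarke subdifferential $\partial\psi(z)$.

\begin{lemma}[{\cite[Sections 2.3 and 2.5]{Clarke}}]\label{fermat}
Let $L$ be a linear map and let $\psi$ be Lipschitz near $Lw$. If $w$ is a local maximizer of $\psi\circ L$, then some element of $\partial\psi(Lw)$ vanishes on the range of $L$.
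\end{lemma}

\begin{lemma}[projection formula \cite{BDLS}]\label{proj}
Let $\psi$ be a locally Lipschitz semi-algebraic function on an open semi-algebraic set. This set has a finite partition into semi-algebraic $C^1$ submanifolds $M$ such that $\psi|_M$ is $C^1$ and, for each $z\in M$, every element of $\partial\psi(z)$ agrees with the derivative of $\psi|_M$ on the tangent space $T_zM$.
\end{lemma}

From now on, $C\ne\{0\}$ is a fixed nonempty closed cone. Unless stated otherwise, $K$ is a closed asymptotically regular set with $K_\infty=C$. For $h\in\HH$ and $u\in C$, we write
$$W(h)=SOL^w(C,h),\qquad Z_h(u)=\{x\in C:h(x)\le h(u)\}.$$
For a nonempty set $I\subseteq\{1,\dots,s\}$, we put
$$m_I(h)=\min_{x\in C,\ \|x\|=1}\ \max_{i\in I}h_i(x).$$
We abbreviate $m_{\{1,\dots,s\}}$ to $m$, and we define the open sets
$$\Omega=\{h\in\HH:m(h)>0\},\qquad \GG=\{h\in\HH:m_I(h)\ne0\text{ for every nonempty }I\}.$$
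By homogeneity,
\begin{equation}\label{coer}
\max_i h_i(x)\ge m(h)\|x\|\qquad\text{for } h\in\Omega,\ x\in C,\ \|x\|\ge1 .
\end{equation}

\section{Estimates for the Asymptotic Cones of the Solution Sets}

\subsection{Outer and inner estimates}

The two estimates below rest on the normalization argument used in \cite{Hieu,LHF}. For convex $K$, the first is implicit in \cite[Section 6]{LHF}.

\begin{proposition}\label{outer}
$\big(SOL^w(K,f)\big)_\infty\subseteq W(f^\infty)$.
\end{proposition}
\begin{proof}
Let $x^k\in SOL^w(K,f)$, $t_k\to+\infty$ and $x^k/t_k\to v$. Then $v\in C$. Suppose that $f^\infty(w)<f^\infty(v)$ for some $w\in C$. Asymptotic regularity gives $w^k\in K$ with $w^k/t_k\to w$. For each $i$, the quotient $(f_i(w^k)-f_i(x^k))/t_k^{d_i}$ has a negative limit. Hence $f(w^k)<f(x^k)$ for large $k$, a contradiction.
\end{proof}

The next example explains the assumption on $K$.

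\begin{example}
Let $f(x)=(x_1+x_2,-x_1)$ and
$$K=\{(k!,0):k\ge2\text{ even}\}\cup\{(k!,k!):k\ge3\text{ odd}\}.$$
As $k$ grows, $f_1$ strictly increases and $f_2$ strictly decreases, so $SOL^s(K,f)=K$. The cone $K_\infty$ consists of the rays through $(1,0)$ and $(1,1)$. But $(1,1)\notin SOL^w(K_\infty,f^\infty)$, because $f(3/2,0)<f(1,1)$.
\end{example}

\begin{proposition}\label{inner}
Let $h=f^\infty\in\Omega$, and let $x^k\in K$ and $t_k\to+\infty$ satisfy $x^k/t_k\to u$. Then there are $z^k\in SOL^s(K,f)$ with $f(z^k)\le f(x^k)$. The sequence $z^k/t_k$ is bounded, and its cluster points lie in $Z_h(u)$.
\end{proposition}
\begin{proof}
If the set $\{x\in K:f(x)\le f(x^k)\}$ were unbounded, normalization would give a unit vector $w\in C$ with $h(w)\le0$, contrary to $m(h)>0$. So this set is compact. A minimizer $z^k$ of $f_1+\dots+f_s$ on it belongs to $SOL^s(K,f)$.

If $\|z^k\|/t_k\to+\infty$ along a subsequence, then dividing $f_i(z^k)\le f_i(x^k)$ by $\|z^k\|^{d_i}$ again gives a unit vector $w\in C$ with $h(w)\le0$. Thus $z^k/t_k$ is bounded. Dividing the same inequalities by $t_k^{d_i}$ proves the last assertion.
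\end{proof}

\subsection{Generic leading terms}

\begin{proposition}\label{Gfull}
The set $\HH\setminus\GG$ is null.
\end{proposition}
\begin{proof}
Write $\{x\in C:\|x\|=1\}$ as a finite union of nonempty compact sets $Q$, on each of which some linear form $\ell_Q$ is positive. If $m_I(h)=0$, then $\min_Q\max_{i\in I}h_i=0$ for some $Q$. This continuous function of $h$ is strictly increasing along every line with direction $(\ell_Q^{d_1},\dots,\ell_Q^{d_s})$. By Fubini's theorem, its zero set is null.
\end{proof}

\begin{proposition}\label{signs}
Let $h\in\GG$ and $W(h)\ne\emptyset$. Then $h\in\Omega$, and every $v\in W(h)\setminus\{0\}$ has the following properties.
\begin{itemize}
\item[(i)] The vector $h(v)$ has a positive component and a negative component.
\item[(ii)] The set $T_h(v):=Z_h(v)\cap\R v$ is $\{v\}$ or $\{v,-v\}$. In the second case, $C$ contains a line and at least two of the degrees $d_1,\dots,d_s$ are even.
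\end{itemize}
\end{proposition}
\begin{proof}
If $m(h)<0$, then all components of $h$ tend to $-\infty$ along a ray of $C$, and $W(h)=\emptyset$. Hence $h\in\Omega$.

(i) A positive component exists because $m(h)>0$. Suppose that $h(v)\ge0$, and let $I=\{i:h_i(v)=0\}$. This set is nonempty, since otherwise $h(0)<h(v)$. We have $m_I(h)\le0$, and therefore $m_I(h)<0$. Take $x\in C$ with $h_i(x)<0$ for all $i\in I$. Then $h(\tau x)<h(v)$ for small $\tau>0$, a contradiction.

(ii) Let $tv\in Z_h(v)$. If $t\ge0$, then (i) forces $t=1$. Let $t<0$. Then $-v\in C$, and $h_i(v)\ge0$ whenever $d_i$ is odd. So an index $j$ with $h_j(v)<0$ has even degree. Since $h\in\Omega$, there is also an index $l$ with $h_l(-v)>0$. Its degree must be even, and so $h_l(v)>0$. Thus $j\ne l$, and these two components force $t=-1$.
\end{proof}

It follows that strong regularity is almost always necessary, as well as sufficient, for boundedness.

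\begin{corollary}
Let $f^\infty\in\GG$. Then $SOL^s(K,f)$ is bounded if and only if $\mathrm{PVOP}(K,f)$ is strongly regular.
\end{corollary}
\begin{proof}
Sufficiency follows from Proposition \ref{outer}. Conversely, let $h=f^\infty$ and $v\in W(h)\setminus\{0\}$. Proposition \ref{signs} gives $h\in\Omega$ and $0\notin Z_h(v)$. By Proposition \ref{inner} with $u=v$, the Pareto set is unbounded.
\end{proof}

The condition $f^\infty\in\GG$ does not imply \eqref{main}, even up to sign.

\begin{example}
Let $K=\R^2$ and $f(x)=(\|x\|^2,\,x_1-\|x\|^2)$. Then $f^\infty\in\GG$ and $W(f^\infty)=\R^2$. Both solution sets of $\mathrm{PVOP}(K,f)$ are the ray $\{(x_1,0):x_1\le0\}$.
\end{example}

\section{A Generic Separation Property}

Proposition \ref{inner} locates Pareto solutions accurately only when $Z_h(u)$ is small. In this section we show that there are generically enough points $u$ with this property.

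\begin{definition}
We call $h\in\GG$ \emph{separating} if, for every $v\in W(h)\setminus\{0\}$ and every $\epsilon>0$, there is $u\in C$ with $Z_h(u)\subseteq T_h(v)+\epsilon\BB$.
\end{definition}

\begin{definition}\label{adm}
The pair $(C,\mathbf d)$ is \emph{admissible} if at least one of the following holds:
\begin{itemize}
\item[(A1)] every $d_i$ is even;
\item[(A2)] $C$ is acute and every $d_i\ge2$;
\item[(A3)] $C$ is acute and semi-algebraic;
\item[(A4)] $C$ is semi-algebraic, and at most two distinct odd integers $e$ with $3\le e\le s-2$ occur among the degrees.
\end{itemize}
\end{definition}

\begin{theorem}\label{sep}
If $(C,\mathbf d)$ is admissible, then almost every $h\in\HH$ is separating. If in addition $C$ is semi-algebraic, the exceptions lie in a proper algebraic subset of $\HH$.
\end{theorem}

\subsection{A countable reduction}

For a nonzero rational vector $b$ and a rational number $\delta\in(0,1/4)$, put
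$$U=\{u\in C:\|u-b\|\le\delta\|b\|\},\qquad D=\{x\in C:\dist(x,\R b)\ge2\delta\|x\|\}.$$
The set $U$ is compact and does not contain $0$. The set $D$ is a closed cone, and $D\cap\R u=\{0\}$ for every $u\in U$. Define
$$\psi(h,y)=\min_{x\in D}\ \max_i\,\big(h_i(x)-y_i\big),\qquad (h,y)\in\Omega\times\R^s .$$
By \eqref{coer}, minimizers exist and are locally uniformly bounded. Hence $\psi$ is locally Lipschitz. Let
$$N(b,\delta)=\big\{h\in\GG\cap\Omega:\ W(h)\cap U\ne\emptyset,\ \ \psi(h,h(u))\le0\text{ for all }u\in U\big\}.$$
This set is relatively closed in $\GG\cap\Omega$, and so it is measurable.

\begin{lemma}\label{reduce}
If $h\in\GG$ belongs to none of the sets $N(b,\delta)$, then $h$ is separating.
\end{lemma}
\begin{proof}
Let $v\in W(h)\setminus\{0\}$, so that $h\in\Omega$. Choose pairs $(b^k,\delta_k)\to(v,0)$ whose associated sets $U_k,D_k$ satisfy $v\in U_k$. Since $h\notin N(b^k,\delta_k)$, there is $u^k\in U_k$ with $Z_h(u^k)\cap D_k=\emptyset$. We have $u^k\to v$, and the sets $Z_h(u^k)$ are uniformly bounded by \eqref{coer}.

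Every cluster point of a sequence $x^k\in Z_h(u^k)$ lies in $Z_h(v)$. It also lies in $\R v$, because $\dist(x^k,\R b^k)<2\delta_k\|x^k\|$. Hence, for each $\epsilon>0$, we have $Z_h(u^k)\subseteq T_h(v)+\epsilon\BB$ for large $k$.
\end{proof}

We now fix $(b,\delta)$ and show that $N=N(b,\delta)$ is null.

\subsection{The case of an arbitrary closed cone}

\begin{proposition}\label{arb}
Under {\rm(A1)} or {\rm(A2)}, the set $N$ is null.
\end{proposition}
\begin{proof}
For each $i$ there is a form $r_i$ of degree $d_i-2$ that is positive on $C\setminus\{0\}$, namely a power of $\|x\|^2$ or of a linear form. Let $h\in N$ and $v\in W(h)\cap U$, and put $p=(r_1q_v,\dots,r_sq_v)\in\HH$. Then $p(v)=0$, and $p>0$ on $D\setminus\{0\}$.

The function $\max_i(h_i(x)-h_i(v))$ is nonnegative on $C$. By Proposition \ref{signs}(i), it is at least some $c_0>0$ on a ball $\|x\|\le\eta$. On the part of $D$ outside this ball, all $p_i$ are at least some $c_1>0$. Therefore $\chi(h')=\psi(h',h'(v))$ satisfies
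$$\chi(h+\tau p)\ge c_1\tau\qquad\text{for small }\tau>0 .$$
Now $\chi$ is Lipschitz near $h$, and $\chi\le0$ on $N$. So there is $c_2>0$ such that $N$ misses the ball with center $h+\tau p$ and radius $c_2\tau$ for all small $\tau>0$. Thus no point of $N$ is a density point of $N$, and $N$ is null by Lebesgue's density theorem.
\end{proof}

\subsection{The semi-algebraic case}

For odd degrees, a positive perturbation $p$ as above need not exist. We instead differentiate a solution with respect to $h$. The argument is in the spirit of Mather's theorem on generic projections \cite{Mather}, although we do not use that theorem.

\begin{lemma}\label{config}
Let $C$ be semi-algebraic, and suppose that $N$ has an interior point. Then there exist $h\in N$, $v\in W(h)\setminus\{0\}$, an integer $k\ge1$, points $x^1,\dots,x^k\in Z_h(v)\setminus\R v$, and linearly independent vectors $\mu^1,\dots,\mu^k\in\R^s_+$ such that, with $y=h(v)$:
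\begin{itemize}
\item[(i)] $\mu^a_i=0$ whenever $y_i=0$;
\item[(ii)] $\sum_i d_i\mu^a_iy_i=0$ for every $a$;
\item[(iii)] $\sum_a\mu_i^a\big(c(x^a)-c(v)\big)=0$ for every $i$ and every $c\in\HH_{d_i}$.
\end{itemize}
\end{lemma}
\begin{proof}
Both $N$ and $\psi$ are semi-algebraic. Choose a semi-algebraic selection $v(h)\in W(h)\cap U$ on $N$, and put $y(h)=h(v(h))$. Since $v(h)\in W(h)$ and $h\in N$, we have $\psi(h,y(h))=0$ on $N$. There is a nonempty open set $O\subseteq N$ on which $y(\cdot)$ is $C^1$, each $y_i(\cdot)$ vanishes either everywhere or nowhere, and $(h,y(h))$ stays in a single manifold of Lemma \ref{proj}. Fix $h\in O$. Write $v=v(h)$ and $y=y(h)$, and let $Y:\HH\to\R^s$ be the derivative of $y(\cdot)$ at $h$.

We first describe $\partial_B\psi(h,y)$. Let $\psi$ be differentiable at $(h',y')$, and let $x\in D$ attain the minimum there. The convex function $(p,z)\mapsto\max_i(p_i(x)-z_i)$ majorizes $\psi$ and agrees with it at $(h',y')$. So the derivative of $\psi$ at this point is a subgradient of that convex function. It therefore has the form
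\begin{equation}\label{grad}
(p,z)\mapsto\langle\lambda,p(x)-z\rangle,
\end{equation}
where $\lambda\in\Delta$ is supported on the indices with $h_i'(x)-y_i'=\psi(h',y')$. Since $D$ is a cone, $\psi$ does not change when $h'$ is replaced by $(t^{d_i}h'_i)_i$ with $t>0$. Differentiating at $t=1$ gives $\sum_id_i\lambda_ih_i'(x)=0$.

Passing to limits, we see that every element of $\partial_B\psi(h,y)$ has the form \eqref{grad} with
\begin{equation}\label{pair}
x\in D\cap Z_h(v),\qquad \lambda\in\Delta,\qquad \sum_id_i\lambda_iy_i=0 .
\end{equation}
Here $x\ne0$ by Proposition \ref{signs}(i), so $x\notin\R v$. Since $\psi$ vanishes on the graph of $y(\cdot)$, Lemma \ref{proj} gives
\begin{equation}\label{env}
\langle\lambda,Yp\rangle=\langle\lambda,p(x)\rangle\qquad\text{for all }p\in\HH .
\end{equation}

Next we keep $v$ fixed. The function $h'\mapsto\psi(h',h'(v))$ is nonpositive on $O$ and vanishes at $h$. By Lemma \ref{fermat}, there are finitely many pairs $(x^a,\lambda^a)$ satisfying \eqref{pair} and \eqref{env}, and weights $\theta_a>0$ with sum $1$, such that
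$$\sum_a\theta_a\langle\lambda^a,p(x^a)-p(v)\rangle=0\qquad\text{for all }p\in\HH .$$
Together with \eqref{env}, this shows that $\lambda^0=\sum_a\theta_a\lambda^a\in\Delta$ satisfies
\begin{equation}\label{env0}
\langle\lambda^0,Yp\rangle=\langle\lambda^0,p(v)\rangle\qquad\text{for all }p\in\HH .
\end{equation}

Let $\pi:\R^s\to\R^s$ set to zero the coordinates $i$ with $y_i=0$. By the choice of $O$, we have $\pi Y=Y$. Hence $\pi\lambda^0\ne0$, since the right side of \eqref{env0} does not vanish for all $p$. By Carath\'eodory's theorem for cones, after renumbering we can write
$$\pi\lambda^0=\mu^1+\dots+\mu^k,$$
where the $\mu^a$ are linearly independent and each $\mu^a$ is a positive multiple of $\pi\lambda^a$. Properties (i) and (ii) are immediate, and so is (iii) when $y_i=0$. If $y_i\ne0$, let $p$ have $i$-th component $c$ and all other components zero. Then \eqref{env} and \eqref{env0} give
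$$\sum_a\mu_i^ac(x^a)=\sum_a\langle\mu^a,Yp\rangle=\langle\lambda^0,Yp\rangle=\lambda^0_ic(v)=\sum_a\mu_i^ac(v).$$
This proves (iii).
\end{proof}

\begin{proposition}\label{semi}
Under {\rm(A3)} or {\rm(A4)}, the set $N$ is null.
\end{proposition}
\begin{proof}
Otherwise the semi-algebraic set $N$ has an interior point, and we take the data of Lemma \ref{config}. The vector $(d_iy_i)_i$ is nonzero and orthogonal to all $\mu^a$, so $k\le s-1$. For each $a$, choose a linear form $\ell_a$ with $\ell_a(x^a)=0$ and $\ell_a(v)=1$.

Call a nonzero vector $w\in\R^k_+$ \emph{$e$-balanced} if $\sum_aw_a(c(x^a)-c(v))=0$ for all $c\in\HH_e$. An $e$-balanced vector has three properties.
\begin{itemize}
\item[(F1)] If $e-e_0$ is positive and even, then no $r\in\HH_{e_0}$ is positive at all the points $x^a$ with $w_a>0$. Indeed, $c=r\,\|x\|^{e-e_0-2}q_v$ would make the sum positive.
\item[(F2)] If $e$ is odd and $d_i$ divides $e$, then $h_i(x^a)=y_i$ whenever $w_a>0$. To see this, take $c=h_i^{e/d_i}$, and recall that $h_i(x^a)\le y_i$ and that odd powers are strictly increasing.
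\item[(F3)] We have $e\le k-1\le s-2$. Otherwise $c=\ell_1^{e-k+1}\ell_2\cdots\ell_k$ would make the sum negative.
\end{itemize}

Let $J=\{i:\sum_a\mu_i^a>0\}$ and $E=\{d_i:i\in J\}$. For $i\in J$ we have $y_i\ne0$, and $(\mu_i^a)_a$ is $d_i$-balanced. By (F1) with $r=1$ and by (F3), all elements of $E$ are odd and at most $s-2$. Put $e=\min E$ and $e'=\max E$.

Suppose first that $e=e'$. Then Lemma \ref{config}(iii) reads $\sum_a(c(x^a)-c(v))\mu^a=0$ for all $c\in\HH_e$. Linear independence gives $c(x^1)=c(v)$, which is false for $c=\ell_1^e$. Hence $e<e'$, and in particular $e'\ge3$.

Under (A3), a linear form that is positive on $C\setminus\{0\}$ now contradicts (F1) for an $e'$-balanced vector. So we assume (A4).

If $e=1$, take $i\in J$ with $d_i=1$ and an $e'$-balanced vector $w$. By (F2), the linear form $y_ih_i$ is positive at every $x^a$ with $w_a>0$. This contradicts (F1). Thus $e\ge3$, and (A4) gives $E=\{e,e'\}$.

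Let $i\in J$ with $d_i=e$. If $y_i<0$, then $-h_i$ is positive at all $x^a$, which contradicts (F1) for an $e'$-balanced vector. So $y_i>0$ for every such $i$. By Lemma \ref{config}(ii), we may define
$$w_a=e\sum_{i\in J,\ d_i=e}y_i\mu_i^a=-e'\sum_{j\in J,\ d_j=e'}y_j\mu_j^a .$$
The first expression shows that $w$ is nonnegative, nonzero and $e$-balanced. The second shows that it is also $e'$-balanced. Fix $i\in J$ with $d_i=e$. By (F2) in degree $e$, we have $h_i(x^a)=y_i>0$ whenever $w_a>0$. This contradicts (F1) in degree $e'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sep}]
There are countably many pairs $(b,\delta)$. So the first assertion follows from Lemma \ref{reduce} and Propositions \ref{Gfull}, \ref{arb} and \ref{semi}. If $C$ is semi-algebraic, then so is the set of non-separating $h$. Being null, this set lies in a proper algebraic subset.
\end{proof}

\section{The Asymptotic Cones of the Solution Sets}

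We can now answer the question raised in the introduction.

\begin{theorem}\label{mainthm}
Let $(C,\mathbf d)$ be admissible. Then almost every $h\in\HH$, and more precisely every separating $h$, has the following property. Let $K$ be any closed asymptotically regular set with $K_\infty=C$, let $f$ be any vector polynomial with $f^\infty=h$, and let $S$ be $SOL^s(K,f)$ or $SOL^w(K,f)$.
\begin{itemize}
\item[(i)] We have
$$S_\infty\subseteq SOL^w(K_\infty,f^\infty)\subseteq S_\infty\cup(-S_\infty).$$
Moreover, if $v\in SOL^w(K_\infty,f^\infty)$ and $-v\notin S_\infty$, then $v\in S^1_\infty$.
\item[(ii)] If $C$ contains no line, or if at most one of $d_1,\dots,d_s$ is even, then
$$S^1_\infty=S_\infty=SOL^w(K_\infty,f^\infty).$$
In particular \eqref{main} holds, and $t^{-1}S$ converges to $SOL^w(K_\infty,f^\infty)$ as $t\to+\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{sep}, it suffices to treat a separating $h$. Proposition \ref{outer} gives $S_\infty\subseteq W(h)$, so we may assume that $W(h)\ne\emptyset$. Then $h\in\Omega$ by Proposition \ref{signs}, and $S\ne\emptyset$ by Proposition \ref{inner}. Hence $0\in S_\infty^1$.

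Let $v\in W(h)\setminus\{0\}$ and $\epsilon>0$. Choose $u\in C$ with $Z_h(u)\subseteq T_h(v)+\epsilon\BB$. For any sequence $t_k\to+\infty$ there are $x^k\in K$ with $x^k/t_k\to u$. Proposition \ref{inner} then gives $z^k\in S$ with $z^k/t_k\in T_h(v)+\epsilon\BB$ for large $k$. Since $\epsilon$ and $(t_k)$ are arbitrary,
$$\lim_{t\to+\infty}\ \min_{w\in T_h(v)}\frac{\dist(tw,S)}{t}=0 .$$
By Proposition \ref{signs}(ii), we have $T_h(v)\subseteq\{v,-v\}$, which proves (i). Under the hypotheses of (ii) we have $T_h(v)=\{v\}$, which proves (ii).
\end{proof}

\begin{remark}
The exceptional set depends only on $C$ and $\mathbf d$, and $K$ itself need not be convex or semi-algebraic. For example, $(\R^n_+,\mathbf d)$ is admissible for every $\mathbf d$. So for a generic leading term, the Pareto sets over $\R^n_+$ and over the nonnegative integer vectors have the same asymptotic cone, and this cone does not depend on the lower order terms.
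\end{remark}

\section{The Sign for Objectives of Even Degree}

In this section $K=C=\R^n$. We write $h=f^\infty$ and $g=(g_1,\dots,g_s)$, where $g_i$ is the homogeneous part of $f_i$ of degree $d_i-1$.

\subsection{Failure of equality on an open set}

The parity condition in Theorem \ref{mainthm}(ii) cannot be weakened.

\begin{theorem}
Suppose that at least two of $d_1,\dots,d_s$ are even. Then there is a nonempty open set of vector polynomials $f$ of degrees $\mathbf d$ for which
$$\big(SOL^w(\R^n,f)\big)_\infty\ne SOL^w(\R^n,f^\infty).$$
\end{theorem}
\begin{proof}
Let $d_1$ and $d_2$ be even. Put $\bar f_2=-x_1^{d_2}+x_1^{d_2-1}$. For $i\ne2$, put $\bar f_i=\|x\|^{d_i}+x_1^{d_i-1}$ if $d_i$ is even, and $\bar f_i=x_1^{d_i}$ if $d_i$ is odd.

Let $f$ be close to $\bar f$. The minimizers of $h_2$ on the compact set $\{h_1\le1\}$ belong to $W(h)$. They form a symmetric set and lie close to $\pm(1,0,\dots,0)$. Choose one of them, $v$, close to $(1,0,\dots,0)$. Then $g_i(v)>0$ for even $d_i$, and $h_i(v)>0$ for odd $d_i$. If $t_k\to+\infty$ and $x^k/t_k\to v$, then
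$$f_i(x^k)-f_i(-x^k)=
\begin{cases}
t_k^{d_i-1}\,(2g_i(v)+o(1)),& d_i\text{ even},\\
t_k^{d_i}\,(2h_i(v)+o(1)),& d_i\text{ odd}.
\end{cases}$$
Thus $f(-x^k)<f(x^k)$ for large $k$, and $v\notin(SOL^w(\R^n,f))_\infty$.
\end{proof}

\subsection{A selection rule}

Now let all degrees be even, so that $W(h)=-W(h)$. Let $Dh(v)$ be the Jacobian matrix of $h$ at $v$. For $v\in W(h)$, the set of multipliers
$$\Lambda(v)=\Big\{\lambda\in\Delta:\sum_i\lambda_i\nabla h_i(v)=0\Big\}$$
is nonempty by Gordan's theorem, and $\Lambda(-v)=\Lambda(v)$. We define
$$\gamma(v)=\min_{\lambda\in\Lambda(v)}\langle\lambda,g(v)\rangle .$$
Let $W^\circ(h)$ be the set of $v\in W(h)\setminus\{0\}$ such that $\rank Dh(v)=\min\{n,s-1\}$ and $\Lambda(v)$ contains a vector $\lambda>0$.

\begin{theorem}\label{select}
Let all $d_i$ be even. For every $h$ outside a proper algebraic subset of $\HH$, the set $W^\circ(h)$ is dense in $W(h)\setminus\{0\}$. Moreover, let $f^\infty=h$, and let $S$ be $SOL^s(\R^n,f)$ or $SOL^w(\R^n,f)$. Then the following hold.
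\begin{itemize}
\item[(i)] If $v\in W(h)$ and $\gamma(v)>0$, then $v\notin S_\infty$.
\item[(ii)] If $v\in W^\circ(h)$ and $\gamma(v)<0$, then $v\in S^1_\infty$.
\item[(iii)] Let $s\le n+1$. For almost every $g$, there is a relatively open dense subset of $W(h)\setminus\{0\}$ at each point $v$ of which exactly one of $v$ and $-v$ belongs to $S_\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with the choice of $h$. For $0\le r<\min\{n,s-1\}$, let
$$\Sigma_r(h)=\Big\{(x,\lambda)\in(\R^n\setminus\{0\})\times\R^s:\ \rank Dh(x)=r,\ \sum_i\lambda_i\nabla h_i(x)=0\Big\}.$$
For $x\ne0$, the linear map $h\mapsto Dh(x)$ is onto the space of $s\times n$ matrices, as one sees from the forms $\langle x,\cdot\rangle^{d_i-1}\ell$ with $\ell$ linear. The matrices of rank $r$ have codimension $(n-r)(s-r)$. So the set of triples $(h,x,\lambda)$ with $(x,\lambda)\in\Sigma_r(h)$ has dimension
$$\dim\HH+n-(n-r)(s-r)+(s-r)=\dim\HH+s-(n-r)(s-r-1)<\dim\HH+s .$$
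By this count and Theorem \ref{sep}, every $h$ outside a proper algebraic subset is separating and satisfies $\dim\Sigma_r(h)<s$ for all these $r$. Fix such an $h$.

To prove density, let $v\in W(h)\setminus\{0\}$ and $0<\epsilon<\|v\|$. Put $V=\{v,-v\}+\epsilon\BB$, and choose $u$ with $Z_h(u)\subseteq V$. By \eqref{coer}, there is $\eta>0$ such that $\max_i(h_i(x)-h_i(u))\ge\eta$ for all $x\notin V$. The semi-algebraic function $\varphi(\tau)=\tau+\sqrt{\tau^2+(\eta/s)^2}$ is positive and has a positive derivative. For $w\in(1,2)^s$, put
$$\Phi_w(x)=\sum_iw_i\,\varphi\big(h_i(x)-h_i(u)\big).$$
Then $\Phi_w(u)<2\eta$, while $\Phi_w>2\eta$ outside $V$. So $\Phi_w$ has a global minimizer $x^w\in V$, and $x^w\in W(h)$ because $\varphi$ is strictly increasing. The positive numbers $\lambda^w_i=w_i\varphi'(h_i(x^w)-h_i(u))$ satisfy $\sum_i\lambda_i^w\nabla h_i(x^w)=0$.

The vector $w$ can be recovered from $(x^w,\lambda^w)$ by a semi-algebraic map. Hence these pairs cannot all lie in $\bigcup_r\Sigma_r(h)$, which has dimension less than $s$. So $x^w\in W^\circ(h)$ for some $w$. Since $W^\circ(h)$ is symmetric, it meets $v+\epsilon\BB$.

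(i) By linear programming duality,
$$\min_{z\in\R^n}\max_i\big(\langle\nabla h_i(v),z\rangle-2g_i(v)\big)=-2\gamma(v)<0.$$
Let $z$ attain the minimum. Suppose that $t_k\to+\infty$ and $x^k/t_k\to v$. Since $h$ is even and $g$ is odd,
$$t_k^{1-d_i}\big(f_i(-x^k-z)-f_i(x^k)\big)\to\langle\nabla h_i(v),z\rangle-2g_i(v)<0,\qquad i=1,\dots,s .$$
Hence $x^k\notin SOL^w(\R^n,f)$ for large $k$.

(ii) Suppose first that $\rank Dh(v)=s-1$. Then $\Lambda(v)$ is a singleton, so $\gamma(-v)=-\gamma(v)>0$. By (i) we have $-v\notin S_\infty$, and Theorem \ref{mainthm}(i) gives $v\in S^1_\infty$.

Now let $\rank Dh(v)=n$. Since $\Lambda(v)$ contains a positive vector, $Dh(v)z\le0$ implies $Dh(v)z=0$, and hence $z=0$. So there is $c>0$ such that, for all small $\epsilon>0$,
\begin{equation}\label{sharp}
\max_i\big(h_i(x)-h_i(x')\big)\ge c\|x-x'\|\qquad\text{for } x,x'\in v+\epsilon\BB .
\end{equation}
Choose $u$ with $Z_h(u)\subseteq\{v,-v\}+\epsilon\BB$. By symmetry, we may take $u\in v+\epsilon\BB$. Then \eqref{sharp} gives $Z_h(u)=\{u,-u\}$.

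Let $t_k\to+\infty$. Proposition \ref{inner} gives $z^k\in S$ such that $f(z^k)\le f(t_ku)$ and the bounded sequence $z^k/t_k$ can cluster only at $\pm u$. Suppose that $w^k=-z^k/t_k\to u$ along a subsequence. Expanding $f(-t_kw^k)\le f(t_ku)$, we obtain
$$t_k\big(h(w^k)-h(u)\big)\le g(u)+g(w^k)+O(1/t_k).$$
By \eqref{sharp}, the sequence $t_k(w^k-u)$ has a cluster point $\xi$ with
$$\|\xi\|\le 2\|g(u)\|/c,\qquad Dh(u)\xi\le2g(u).$$
Take $\lambda\in\Lambda(v)$ with $\langle\lambda,g(v)\rangle=\gamma(v)$. It follows that
$$\langle\lambda,g(u)\rangle\ge-\frac{\|g(u)\|}{c}\,\Big\|\sum_i\lambda_i\nabla h_i(u)\Big\| .$$
As $u\to v$, the left side tends to $\gamma(v)<0$ and the right side tends to $0$. So no such subsequence exists when $\epsilon$ is small. Thus $z^k/t_k\to u$, and $u\in S_\infty^1$. Since $S^1_\infty$ is closed, letting $\epsilon\to0$ gives $v\in S_\infty^1$.

(iii) On $W(h)$ the rank of $Dh$ is at most $s-1$. Where it equals $s-1$, the multiplier $\lambda(v)$ is unique and continuous in $v$. Since $s\le n+1$, it follows that $W^\circ(h)$ is relatively open in $W(h)$, and that $\gamma(v)=\langle\lambda(v),g(v)\rangle$ is continuous and odd on $W^\circ(h)$. For fixed $v\in W^\circ(h)$, the number $\gamma(v)$ is a nonzero linear function of $g$. So for almost every $g$, the function $\gamma$ vanishes nowhere on a given countable dense subset of $W^\circ(h)$. By (i) and (ii), the set $\{v\in W^\circ(h):\gamma(v)\ne0\}$ then has the required properties.
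\end{proof}

The last example illustrates the rule and shows that the assumption $s\le n+1$ in (iii) cannot be dropped.

\begin{example}
Let $n=1$ and $f(x)=(x^2+x,-x^2)$. Then $W(f^\infty)=\R$, and $\gamma(v)=v/2$ for $v\ne0$. In agreement with the rule, $SOL^s(\R,f)=(-\infty,-1/2]$.

Now add the third objective $x^2-x$. For $v\ne0$, we get
$$\Lambda(v)=\big\{\big(\tfrac{\theta}{2},\tfrac12,\tfrac{1-\theta}{2}\big):0\le\theta\le1\big\},\qquad\gamma(v)=-|v|/2 .$$
Both directions are now selected, and indeed the Pareto set is $\R$. The inequalities $\gamma(\pm1)<0$ persist under small perturbations of the three objectives.
\end{example}

\section{Conclusion}

The recession problem of \cite{LHF} carries precise information even when regularity fails. For admissible data and almost every leading term, its weak Pareto set is the asymptotic cone of the Pareto set up to sign, whatever the lower order terms are. The sign can matter only when $K_\infty$ contains a line and at least two degrees are even. For unconstrained problems with even degrees, Theorem \ref{select} describes how the next homogeneous terms choose it.

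We do not know whether admissibility can be removed from Theorem \ref{sep}. For semi-algebraic cones, the case left open requires a cone that is not acute, at least nine objectives, and at least three distinct odd degrees greater than one. For other cones, our proof covers only (A1) and (A2).

\end{document}
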